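\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\HH}{\mathbb H}
\newcommand{\e}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\step}[2]{\medskip\noindent\textbf{\emph{Step #1.}} \textit{#2}\par\smallskip}

\title{Risk-sensitive Nonzero-sum Stochastic Differential Games on the Line:
a Sharp Risk-aversion Threshold for Small-noise Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the small-noise limit of a risk-sensitive game in which $N$ risk-averse players add their controls to the drift of a scalar state and pay quadratic control costs. Player $i$, with risk aversion $\theta_i$ and cost coefficient $c_i$, is given the weight $1/(1+\theta_ic_i)$. Suppose that the total weight is less than $1$ and that no coalition has weight exactly $1/2$. Then, for any horizon and for smooth state costs whose slopes are bounded in $L^2$, with no smallness condition, the Nash feedbacks are strongly compact in $L^2_{loc}$. Along a subsequence, the equilibrium costs converge to a global a.e.\ solution of the Hamilton--Jacobi system of the deterministic robust game. Examples with periodic, noise-dependent data show that compactness fails if the total weight exceeds $1$ or if some coalition has weight $1/2$. The main tool is compensated compactness, with entropies given by conformal maps onto slit half-planes.
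\end{abstract}

\noindent\textbf{Keywords:} risk-sensitive games; Nash equilibrium; small-noise limit; robust games; hyperbolic conservation laws; compensated compactness.

\medskip
\noindent\textbf{AMS subject classification:} 49N70; 91A15; 35L65.

\section{Introduction}

Consider a system on the real line steered by $N\ge2$ players. Player $i$ chooses an adapted process $u^i$, and the state evolves according to
\begin{equation}\label{dyn}
dX_t=(u^1_t+\dots+u^N_t)\,dt+\sqrt\e\,dB_t,\qquad t\le T,\quad X_0=x.
\end{equation}
Player $i$ pays $G^i$ and minimizes its certainty equivalent $J^i$, where
\begin{equation}\label{cost}
G^i(u)=g_i(X_T)+\int_0^T\Big(\frac{c_i}2|u^i_t|^2+h_i(t,X_t)\Big)dt,\qquad
J^i(u)=\frac{\e}{\theta_i}\ln\mathbf E\big[e^{\theta_iG^i(u)/\e}\big].
\end{equation}
A \emph{Nash equilibrium point} is a profile from which no player gains by deviating alone. We ask what becomes of it when $\e\to0$.

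The scaling in \eqref{cost} gives the risk aversion $\theta_i>0$ a second meaning. Large deviations suggest that, as $\e\to0$, player $i$ treats the noise as an opponent who adds a disturbance $d_t$ to the drift at the price $d_t^2/(2\theta_i)$. For one controller, this passage from risk-sensitive to robust control is a theorem of James \cite{James} and of Fleming and McEneaney \cite{FM}. It rests on the comparison principle for a scalar equation. With several players one has a strongly coupled system, and there is no such principle.

At a fixed noise level, risk-sensitive nonzero-sum games were studied through backward stochastic differential equations (BSDEs) by El Karoui and Hamad\`ene \cite{EH}, and for unbounded drifts by Hamad\`ene and Mu \cite{HM}, whose work is our starting point. For quadratic control costs see \cite{BF,XZ}. Wang \cite{Wang} treats the two-player game \eqref{dyn}--\eqref{cost} with bounded path-dependent terminal costs. He finds that equilibria always exist, and that they are always unique exactly when $\theta_1c_1\theta_2c_2=1$.

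Without noise much less is known. In the risk-neutral case, Bressan and Shen \cite{BS1,BS2} showed that the slopes of the value functions solve a system of conservation laws which is in general not hyperbolic. They constructed solutions for data of small variation near a state of strict hyperbolicity. The general vanishing viscosity theorem of Bianchini and Bressan \cite{BB} has the same two restrictions.

The size of the risk parameter plays no role in the existence theorem of \cite{HM}. We show that it is decisive when the noise is small. Set
\[
w_i=\frac1{1+\theta_ic_i},\qquad W=w_1+\dots+w_N .
\]
Our main result, Theorem \ref{main}, assumes that $W<1$ and that no coalition has weight $1/2$. It states that the Nash feedbacks are then strongly compact as $\e\to0$, and that every limit of the value functions solves the first-order system almost everywhere. The horizon and the number of players are arbitrary. The costs $g,h$ are smooth and may depend on $\e$, and their slopes need only be bounded in $L^2$. By Theorem \ref{sharp}, when $W\ne1$ both conditions on the weights are also necessary for this statement. For identical players, $W<1$ reads $\theta c>N-1$. For two players it reads $\theta_1c_1\theta_2c_2>1$, so the threshold is the curve found in \cite{Wang} for a different question.

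The reason is that, for $W<1$, the game is equivalent to $N+1$ Burgers equations coupled by a common pressure. This system is symmetric hyperbolic. It is not strictly hyperbolic, in general it is not genuinely nonlinear, and we have no uniform $L^\infty$ bound for it. For $N=2$ it is one of the quadratic systems with an umbilic point classified in \cite{SS}. Large data results for certain classes of such $2\times2$ systems, and for related ones, are due to Chen and Kan \cite{CK} and to Frid and Santos \cite{FS}. We know of no earlier large data result for the present $N\times N$ system.

We use the compensated compactness method of Tartar \cite{Tartar} and DiPerna \cite{DiPerna}. It was developed for systems with many entropies by Serre \cite{Serre}, from whom we take the idea of pairing entropies with disjoint supports; see also \cite{JPP}. That slit maps generate conservation laws is known from the work of Gibbons and Tsarev on reductions of the Benney equations \cite{GT}. Our div-curl estimate is a form of Varadhan's interaction identity (see \cite{GP}). To these we add three arguments. A resolvent formula controls the entropy production without an $L^\infty$ bound. The inequality between mean, median and standard deviation excludes concentration. Schwarz reflection across a slit replaces genuine nonlinearity.

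As long as the first-order system has a smooth solution and $W<1$, the whole family converges, and the limit is a Nash equilibrium point of the robust game (Theorem \ref{smooth}). After singularities appear, we prove neither uniqueness of the limit nor a Nash property for the limiting feedbacks, which are then defined only almost everywhere. The counterexamples use data depending on $\e$. The case $W=1$ is left open unless some coalition has weight $1/2$.

Section 2 gives the model and the assumptions. In Section 3 we identify the equilibrium through BSDEs, derive the symmetric system and treat the smooth regime. In Section 4 we construct the entropies and prove the main theorem. Section 5 contains the counterexamples.

\section{Statement of the game}

Fix $T>0$, $N\ge2$ and constants $c_i,\theta_i>0$. Let $B$ be a real Brownian motion on $(\Omega,\mathcal F,\mathbf P)$, with augmented filtration $(\mathcal F_t)$. For $\e\in(0,1]$ and $x\in\R$ put $X_t=x+\sqrt\e B_t$. A profile $u=(u^1,\dots,u^N)$ is \emph{admissible} if it is bounded and progressively measurable. With $\zeta(M)=\exp(M-\frac12\langle M\rangle)$, let
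\[
d\mathbf P^u=\zeta_T\Big(\e^{-1/2}\int_0^\cdot\sum_ju^j_t\,dB_t\Big)d\mathbf P .
\]
Under $\mathbf P^u$, the process $X$ solves \eqref{dyn} with a Brownian motion $B^u$. The cost $J^i(u)$ is given by \eqref{cost}, with the expectation $\mathbf E^u$ under $\mathbf P^u$. An admissible $u$ is a Nash equilibrium point if $J^i(u)\le J^i(v)$ for each $i$ and each admissible $v$ that differs from $u$ only in component $i$.

Throughout, $\D$ is either $\R$ or $\T=\R/\mathbb Z$. Functions on $\T$ are viewed as periodic functions on $\R$, and $\|\cdot\|$ is the norm of $L^2(\D)$.

\medskip\noindent\textbf{Assumption (A1).} The functions $g_i:\R\to\R$ and $h_i:[0,T]\times\R\to\R$ are continuous. For every $k$ we have $g_i'\in H^k(\D)$ and $\partial_xh_i\in C([0,T];H^k(\D))$.

\medskip\noindent\textbf{Assumption (A2).} We have $\e_n\to0$, and each pair $(g^n,h^n)$ satisfies (A1). These pairs converge locally uniformly to $(g,h)$, and
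\[
\sup_n\Big(\|\partial_xg^n\|+\sup_{t\le T}\|\partial_xh^n(t,\cdot)\|\Big)<\infty .
\]
In particular, (A2) allows fixed data of any size.

\medskip
Put $w_0=1-W$, $I=\{0,\dots,N\}$, and $w(S)=\sum_{j\in S}w_j$ for $S\subset I$.

\medskip\noindent\textbf{Assumptions (A3).}
\textbf{(i)} $W<1$. \quad
\textbf{(ii)} $w(S)\neq\frac12$ for every $S\subset\{1,\dots,N\}$.

\medskip
By taking complements, (ii) extends to all $S\subset I$.

The \emph{Hamiltonian} of player $i$ is
\[
H_i(Z^i,u)=Z^i\sum_ju^j+\frac{c_i}2|u^i|^2+\frac{\theta_i}2|Z^i|^2.
\]
Its unique minimizer in $u^i$ is $-Z^i/c_i$. When all players use these minimizers, it equals
\[
H_i^*(Z)=\frac12\Big(\theta_i+\frac1{c_i}\Big)|Z^i|^2-Z^i\sum_j\frac{Z^j}{c_j}.
\]
For $\e\ge0$ we therefore consider the system
\begin{equation}\label{HJ}
V^i_t+\frac\e2V^i_{xx}+H_i^*(V_x)+h_i=0,\qquad V^i(T,\cdot)=g_i,\qquad i=1,\dots,N,
\end{equation}
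and the feedbacks $u_*^i=-V^i_x/c_i$. A solution is \emph{regular} if $V\in C^{1,2}$ and $V_x\in C([0,T];H^k(\D))$ for every $k$.

\section{The game, its BSDEs and a symmetric system}

The first proposition holds for all values of $W$.

\begin{proposition}\label{verif}
Assume (A1), let $\e>0$, and let $V$ be a regular solution of \eqref{HJ}. Then $(u_*(t,X_t))_{t\le T}$ is the unique admissible Nash equilibrium point, and its costs are $V^i(0,x)$.
\end{proposition}

\begin{proof}
As in \cite{EH,HM}, we associate with an admissible $u$ the BSDE
\begin{equation}\label{bsde}
Y^i_t=g_i(X_T)+\int_t^T\big(H_i(Z^i_s,u_s)+h_i(s,X_s)\big)ds-\sqrt\e\int_t^TZ^i_s\,dB_s .
\end{equation}
For any solution and any admissible $v$, substitution gives
\begin{equation}\label{ident}
e^{\theta_i(G^i(v)-Y^i_0)/\e}=\zeta_T\Big(\frac{\theta_i}{\sqrt\e}\int_0^\cdot Z^i\,dB^v\Big)
\exp\Big(\frac{\theta_i}\e\int_0^T\big(H_i(Z^i,v)-H_i(Z^i,u)\big)dt\Big).
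\end{equation}
If $u=u_*(\cdot,X)$, then $(Y,Z)=(V,V_x)(\cdot,X)$ solves \eqref{bsde} and $Z$ is bounded. Taking $\mathbf E^v$ in \eqref{ident} shows that $J^i(v)\ge Y_0^i=J^i(u)$ for each deviation $v$ of player $i$.

Conversely, let $u$ be an equilibrium. Represent the positive martingale $\mathbf E^u[e^{\theta_iG^i(u)/\e}\,|\,\mathcal F_t]$ as an integral against $B^u$. Its logarithm yields a solution of \eqref{bsde} with $Y^i_0=J^i(u)$. Let player $i$ switch to $-Z^i/c_i$ on $\{|Z^i|\le k\}$. A stochastic exponential has mean at most $1$. So by \eqref{ident} this strictly lowers his cost, unless $u^i=-Z^i/c_i$ a.e.\ on that set. As $k$ is arbitrary, $Z$ is bounded and $(Y,Z)$ solves the BSDE with generator $H^*(Z)+h$. After truncating $H^*$, uniqueness for Lipschitz generators \cite{PP} gives $Z=V_x(\cdot,X)$.
\end{proof}

We now reverse time and set $p_i(s,x)=u_*^i(T-s,x)/w_i$. Since $\theta_i+1/c_i=1/(c_iw_i)$, differentiating \eqref{HJ} gives
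\begin{equation}\label{peq}
\partial_sp_i+\partial_x\Big(\frac12p_i^2-p_i\,m(p)\Big)=\frac\e2\partial_{xx}p_i+f_i,\qquad m(p)=\sum_{j=1}^Nw_jp_j,
\end{equation}
where $f_i=-\partial_xh_i(T-s,x)/(c_iw_i)$. Conversely, a smooth solution of \eqref{peq} with $p_i(0,\cdot)=-g_i'/(c_iw_i)$ gives a solution of \eqref{HJ} by integration in time.

Assume (A3)(i) from now until the end of Section 4. Then $(w_j)_{j\in I}$ is a positive probability vector. Consider the Euclidean space
\[
\Sigma=\Big\{r\in\R^I:\sum_jw_jr_j=0\Big\},\qquad \ip ry=\sum_jw_jr_jy_j,\qquad |r|^2=\ip rr .
\]
Gradients and Hessians refer to this product, which we extend bilinearly to complex vectors. Put $p_0=f_0=0$, $r_j=p_j-m(p)$ and $\ell_j=f_j-m(f)$. The map $p\mapsto r$ is an isomorphism from $\R^N$ onto $\Sigma$, and the flux in \eqref{peq} equals $\frac12(r_i^2-r_0^2)$. Subtracting weighted means, we obtain
\begin{equation}\label{req}
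r_s+F(r)_x=\frac\e2r_{xx}+\ell,\qquad F_j(r)=\frac12r_j^2-\frac12|r|^2 .
\end{equation}
The Jacobian $A=A(r)$ of $F$ is given by $(Ay)_j=r_jy_j-\ip ry$. It is symmetric on $\Sigma$.

\begin{proposition}\label{exist}
Under (A1) and (A3)(i), system \eqref{HJ} has a regular solution for every $\e>0$, and
\begin{equation}\label{energy}
\sup_{s\le T}\|r(s)\|^2+\e\int_0^T\|r_x\|^2ds\le C\Big(\|r(0)\|^2+\sup_{s\le T}\|\ell(s)\|^2\Big),
\end{equation}
with $C$ depending only on $T$.
\end{proposition}

\begin{proof}
The contraction principle, applied to Duhamel's formula, solves \eqref{req} locally in time in each $H^k$, $k\ge1$. Since
\begin{equation}\label{cancel}
\ip r{F(r)_x}=\frac13\partial_x\sum_jw_jr_j^3,
\end{equation}
multiplying \eqref{req} by $r$ gives \eqref{energy}. For fixed $\e$ this bounds $\int\|r\|_\infty^2ds$. From $\|F(r)\|_{H^k}\le C_k\|r\|_\infty\|r\|_{H^k}$ we get
\[
\frac d{ds}\|r\|_{H^k}^2\le C_{k,\e}(1+\|r\|_\infty^2)\|r\|_{H^k}^2+\|\ell\|_{H^k}^2 .
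\]
By Gronwall's lemma the solution extends to $[0,T]$.
\end{proof}

In the \emph{robust game}, the players choose bounded continuous feedbacks $u^j(t,x)$, uniformly Lipschitz in $x$. The cost of player $i$ is
\[
\sup_{d\in L^2(0,T)}\Big\{G^i(u)-\frac1{2\theta_i}\int_0^Td_t^2\,dt\Big\},\qquad
\dot X_t=\sum_ju^j(t,X_t)+d_t,\quad X_0=x.
\]

\begin{theorem}\label{smooth}
Assume (A1) and (A3)(i), and suppose that \eqref{HJ} with $\e=0$ has a regular solution $V$. Then its feedbacks $u_*$ form a Nash equilibrium point of the robust game. Moreover, if $u_*^\e$ is the equilibrium feedback for noise $\e$ and data $(g^\e,h)$ satisfying (A1), then
\[
\sup_{t\le T}\|u_*^\e(t)-u_*(t)\|\le C\big(\e+\|\partial_x(g^\e-g)\|\big),
\]
with $C$ independent of $\e$ and $g^\e$.
\end{theorem}

Such a $V$ always exists on a short interval $[T-\tau,T]$, by local existence for symmetric hyperbolic systems \cite{Kato}.

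\begin{proof}
By the chain rule, the expression under the supremum equals
\[
V^i(0,x)+\int_0^T\Big(\frac{c_i}2|u^i-u^i_*|^2-\frac1{2\theta_i}|d_t-\theta_iV^i_x|^2\Big)(t,X_t)\,dt
\]
when the other players use $u_*$. This is at most $V^i(0,x)$ if $u^i=u^i_*$. For any $u^i$, it is at least $V^i(0,x)$ if $d_t=\theta_iV_x^i(t,X_t)$. This proves the first claim.

The difference $y=r^\e-r$ solves $y_s+(A(r)y+F(y))_x=\frac\e2(y_{xx}+r_{xx})$. By \eqref{cancel} and the symmetry of $A$,
\[
\frac d{ds}\|y\|^2\le C\|r_x\|_\infty\|y\|^2+\e\|r_{xx}\|\,\|y\| .
\]
Gronwall's lemma gives the estimate.
\end{proof}

\section{Existence of small-noise limits for large data}

\subsection{Slit maps and entropies}

A real function $\eta\in C^2(\Sigma)$ is an \emph{entropy}, with \emph{flux} $q$, if $\nabla q=A\nabla\eta$. We construct entropies from the Schwarz--Christoffel map
\[
\Lambda_r=e^{L_r},\qquad L_r(z)=\sum_{j\in I}w_j\log(z-r_j),\qquad z\in\HH=\{\im z>0\},
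\]
where $\log$ is the principal branch. For a nonempty proper subset $S$ of $I$, define the open convex cone
\[
C_S=\Big\{r\in\Sigma:\ \max_{j\notin S}r_j<\min_{j\in S}r_j\Big\}.
\]
For $r\in C_S$, the interval between these two numbers is called the \emph{gap} of $S$. On this gap $\arg\Lambda_r=\pi w(S)$, while $\ln|\Lambda_r|$ is strictly concave and tends to $-\infty$ at both ends.

Let $\mathcal A\subset(0,\pi)$ be the finite set of angles $\pi w(S)$. The sets $S$ with $r\in C_S$ are nested. Hence, for $\alpha\in\mathcal A$, at most one of them has $\pi w(S)=\alpha$. Let $R_\alpha(r)$ be the maximum of $|\Lambda_r|$ on its gap, and let $R_\alpha(r)=0$ if there is no such set. Finally put $\mathcal K_r=\bigcup_{\alpha}[0,R_\alpha(r)e^{i\alpha}]$.

\begin{lemma}\label{geom}
The map $\Lambda_r$ is a conformal bijection from $\HH$ onto $\HH\setminus\mathcal K_r$, and it is determined by $\mathcal K_r$. Its inverse $z=z(\lambda,r)$ satisfies
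\begin{equation}\label{crude}
0<\im z\le|\lambda|,\qquad |z|\le|\lambda|+\max_j|r_j| .
\end{equation}
For $\alpha\in\mathcal A$ and $\xi>0$, it has limits $z^+(\xi,r)$ and $z^-(\xi,r)$ as $\lambda\to\xi e^{i\alpha}$ with $\arg\lambda<\alpha$ and $\arg\lambda>\alpha$ respectively. Moreover:
\begin{itemize}
\item if $\xi<R_\alpha(r)$, then $z^-<z^+$ are the two points of the gap where $|\Lambda_r|=\xi$;
\item if $\xi=R_\alpha(r)$, then $z^-=z^+\in\R$;
\item if $\xi>R_\alpha(r)$, then $z^-=z^+\in\HH$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\im L_r'<0$ on the convex set $\HH$, so $L_r$ is injective. As $0<\im L_r<\pi$, the map $\Lambda_r$ is injective with values in $\HH$. It is continuous on $\ol\HH$, and $\Lambda_r(z)=z+O(1/z)$ at infinity because $r\in\Sigma$. The boundary of its image is therefore $\Lambda_r(\R)=\R\cup\mathcal K_r$. Since $\HH\setminus\mathcal K_r$ is connected, it is the image. The expansion at infinity makes such a map unique.

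The bounds \eqref{crude} follow from $|\lambda|\ge\min_j|z-r_j|$. At the two points $z^\pm$ of the gap we have $L_r'(z^-)>0>L_r'(z^+)$, and local inversion gives the first case. In the other two cases, $\xi e^{i\alpha}$ has exactly one preimage in $\ol\HH$.
\end{proof}

Let $\mathcal O=\{\lambda\in\HH:\arg\lambda\notin\mathcal A\}$. By the implicit function theorem, $z$ is smooth on $\mathcal O\times\Sigma$ and holomorphic in $\lambda$. Also $z(\lambda,0)=\lambda$, and $z(\rho\lambda,\rho r)=\rho z(\lambda,r)$ for $\rho>0$. Set
\[
Q(\lambda,r)=\frac12z^2-\frac12|r|^2,\qquad M_\lambda(r)=\im\,(A(r)-z)^{-1}.
\]

\begin{lemma}\label{deriv}
Let $\lambda\in\mathcal O$. The following hold on $\Sigma$, with constants depending only on the weights and on $\arg\lambda$.
\begin{itemize}
\item[(i)] $\nabla Q=A\nabla z$ and $\nabla^2z=\lambda\partial_\lambda(A-z)^{-1}$. In particular, $\re z$ and $\im z$ are entropies.
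\item[(ii)] $|\lambda\partial_\lambda z|\le C\im z$, \ $|\nabla z|\le C\min(1,|r|/|\lambda|)$ \ and \ $|z-\lambda|\le C|r|$.
\item[(iii)] $|\ip{\nabla^2z\,y}y|\le C\ip{M_\lambda y}y\le C|y|^2/\im z$ for $y\in\Sigma$.
\item[(iv)] There is an entropy $E_\lambda\ge0$ with $\nabla^2E_\lambda=M_\lambda>0$, $E_\lambda(0)=0$ and $|\nabla E_\lambda|\le C\min(1,|r|/|\lambda|)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Differentiating $L_r(z)=\log\lambda$ in $\lambda$ gives $\lambda\partial_\lambda z=1/L_r'(z)$. Differentiating twice in $r$, in a direction $y$, gives
\begin{equation}\label{two}
\sum_jw_j\frac{\dot z-y_j}{z-r_j}=0,\qquad L_r'(z)\,\ddot z=\sum_jw_j\Big(\frac{\dot z-y_j}{z-r_j}\Big)^2 .
\end{equation}
Let $v=(z-A)^{-1}y$. Then $y_j=(z-r_j)v_j+\ip rv$ and $\sum_jw_jv_j=0$. The first identity now gives $\dot z=\ip rv$, that is, $\nabla z=(z-A)^{-1}r$. Hence $A\nabla z=z\nabla z-r=\nabla Q$. The second identity gives $\ddot z=\lambda\partial_\lambda z\,\ip vv$, which is the formula for the Hessian.

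(ii) The function $z(\cdot,r)$ maps a disc of centre $\lambda$ and radius $c|\lambda|$ into $\HH$. The first bound is thus the Schwarz--Pick lemma. By \eqref{two},
\[
|\dot z|\le|\lambda\partial_\lambda z|\,|y|/\im z\le C|y|.
\]
So $|\nabla z|\le C$ and $|z-\lambda|\le C|r|$. If $|r|/|\lambda|$ is small, then $\im z\ge\frac12\im\lambda$, and $|\nabla z|\le|r|/\im z\le C|r|/|\lambda|$.

(iii) Since $A$ is symmetric, $\ip{M_\lambda y}y=\im z\,\ip v{\bar v}\le|y|^2/\im z$. Combine this with the formula for $\ddot z$ and with (ii).

(iv) Define
\[
E_\lambda(r)=\int_1^\infty\im\big(\rho\lambda-z(\rho\lambda,r)\big)\frac{d\rho}\rho .
\]
By (ii) and (iii), the integral converges in $C^2_{loc}(\Sigma)$. So $E_\lambda$ is an entropy, and $|\nabla E_\lambda|\le C|r|/|\lambda|$. By (i),
\[
\nabla^2E_\lambda=-\int_1^\infty\partial_\rho M_{\rho\lambda}\,d\rho=M_\lambda.
\]
Thus $E_\lambda$ is convex and nonnegative. Finally, $\im(\rho\lambda-z)\le\min(|\rho\lambda|,C|r|^2/|\rho\lambda|)$, which gives $E_\lambda\le C|r|$. By convexity, $|\nabla E_\lambda|\le C$.
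\end{proof}

Fix $\alpha_0\in(0,\pi/2)$ smaller than the distance between any two points of $\mathcal A\cup\{0,\pi\}$. Let $\Gamma_\pm$ be the rays $\arg\xi=\pm\alpha_0/2$, oriented away from $0$. The next lemma explains Assumption (A3)(ii).

\begin{lemma}\label{reflect}
Let $\nu$ be a probability on $\Sigma$ with finite second moment. Let $\alpha\in\mathcal A$, $\sigma\in\R$, and let $\mathcal J\subset(0,\infty)$ be a nonempty open interval. Suppose that, for every $\xi\in\mathcal J$, the two numbers
\[
\int\Big(\frac12z^\pm(\xi,r)^2-\sigma z^\pm(\xi,r)\Big)\nu(dr)
\]
are equal and real. Then $\alpha=\pi/2$.
\end{lemma}

\begin{proof}
Put $f(\xi)=\int(\frac12z^2-\sigma z)(\xi e^{i\alpha},r)\,\nu(dr)$ for $0<|\arg\xi|<\alpha_0$. By \eqref{crude} and dominated convergence, $f$ is holomorphic and extends continuously to $\mathcal J$, with real values there. By Morera's theorem it is holomorphic on the connected open set $\{0<|\arg\xi|<\alpha_0\}\cup\mathcal J$. Hence $f(\bar\xi)=\ol{f(\xi)}$ on this set.

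By Lemma \ref{deriv}(ii), $f(\xi)/\xi^2\to\frac12e^{2i\alpha}$ as $\xi\to\infty$ along each of the conjugate rays $\Gamma_\pm$. So $e^{2i\alpha}$ is real, and $\alpha=\pi/2$.
\end{proof}

\subsection{Compactness of the equilibria}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (A2) and (A3). Let $V^n$ and $u_*^n$ be the value functions and the Nash feedbacks of the game with data $(\e_n,g^n,h^n)$. Then there is a continuous function $V:[0,T]\times\R\to\R^N$ such that, along a subsequence:
\begin{itemize}
\item[(i)] $V^n\to V$ locally uniformly;
\item[(ii)] $u_*^{n,i}\to-V^i_x/c_i$ strongly in $L^2([0,T]\times[-k,k])$, for all $i$ and $k$.
\end{itemize}
Moreover $V_x\in L^\infty(0,T;L^2(\D))$, $V_t\in L^1_{loc}$, and
\[
V^i_t+H^*_i(V_x)+h_i=0\quad\text{a.e.},\qquad V^i(T,\cdot)=g_i,\qquad i=1,\dots,N .
\]
\end{theorem}

\begin{proof}
Let $r^n$ be the corresponding solutions of \eqref{req}. The right side of \eqref{energy} is bounded uniformly in $n$. Steps 1 and 2 give uniform estimates for entropies, and Step 3 excludes concentration of $r^n$. Steps 4 to 6 exclude oscillation, and Step 7 passes to the limit. Constants do not depend on $n$.

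\step1{Entropy production.}
Call an entropy $\eta$ \emph{tame with constant $K$} if
\[
|\nabla\eta|\le K\qquad\text{and}\qquad
\sup_n\ \e_n\int_0^T\!\!\int_\D\big|\ip{\nabla^2\eta(r^n)r^n_x}{r^n_x}\big|\le K .
\]
Linear functions are tame. For any entropy, \eqref{req} gives
\begin{equation}\label{balance}
\eta(r^n)_s+q(r^n)_x=\beta_x+\gamma,
\end{equation}
where
\[
\beta=\frac{\e_n}2\ip{\nabla\eta}{r_x^n},\qquad
\gamma=\ip{\nabla\eta}{\ell^n}-\frac{\e_n}2\ip{\nabla^2\eta\,r^n_x}{r^n_x}.
\]
Integrate \eqref{balance} with $\eta=E_\lambda$. Lemma \ref{deriv}(iv) and \eqref{energy} give
\[
\e_n\iint\ip{M_\lambda(r^n) r^n_x}{r^n_x}\le C/|\lambda|.
\]
By Lemma \ref{deriv}(iii), it follows that
\begin{equation}\label{prod}
\e_n\int_0^T\!\!\int_\D\big|\ip{\nabla^2z(\lambda,r^n)r^n_x}{r^n_x}\big|\le \frac{C}{|\lambda|},\qquad\lambda\in\mathcal O .
\end{equation}
Here $C$ depends on $\lambda$ only through $\arg\lambda$. So $\re z(\lambda,\cdot)$ and $\im z(\lambda,\cdot)$ are tame with constant $C(1+1/|\lambda|)$.

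\step2{An interaction estimate.}
Let $\eta,\tilde\eta$ be tame with constant $K$, with fluxes $q,\tilde q$. Normalize the four functions to vanish at $0$, so that $|\eta|\le K|r|$ and $|q|\le CK|r|^2$. In this step they are evaluated at $r^n$. By \eqref{energy},
\[
\|\eta\|_{L^\infty_sL^2_x}+\|q\|_{L^\infty_sL^1_x}+\|\gamma\|_{L^1}+\e_n^{-1/2}\|\beta\|_{L^2}\le CK,
\]
and the same holds for $\tilde\eta,\tilde q,\tilde\gamma,\tilde\beta$.

For $\delta\le1$, let $\kappa_\delta$ be a standard even mollifier supported in $[-\delta,\delta]$. Write $f^\delta=\kappa_\delta*f$, with convolution in $x$. We claim that, for $\varphi\in C_c^\infty([0,T]\times\R)$, not necessarily vanishing at $s=0,T$,
\begin{equation}\label{inter}
\Big|\iint\varphi\big[(\eta-\eta^\delta)\tilde q-(q-q^\delta)\tilde\eta\big]\Big|\le C_\varphi K^2(\sqrt\delta+\sqrt{\e_n}).
\end{equation}
Let $\Theta(x)=\mathbf 1_{x>0}-\int_{-\infty}^x\kappa_\delta$, so that $|\Theta|\le\mathbf 1_{[-\delta,\delta]}$, and put $U=\Theta*\eta$. Then
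\[
U_x=\eta-\eta^\delta,\qquad U_s=-(q-q^\delta)+\beta-\beta^\delta+\Theta*\gamma .
\]
Multiply \eqref{balance} for $\tilde\eta$ by $\varphi U$ and integrate by parts. The integral in \eqref{inter} is found to equal
\[
\Big[\int\varphi U\tilde\eta\,dx\Big]_0^T-\iint U(\varphi_s\tilde\eta+\varphi_x\tilde q+\varphi\tilde\gamma)
-\iint\varphi\tilde\eta\,(\Theta*\gamma)
+\iint\big(\tilde\beta(\varphi U)_x-\varphi\tilde\eta(\beta-\beta^\delta)\big).
\]
By the Cauchy--Schwarz inequality, $U$ and $\mathbf 1_{[-\delta,\delta]}*|\varphi\tilde\eta|$ are bounded by $C_\varphi K\sqrt\delta$. So the first three terms are $O(K^2\sqrt\delta)$. The last is $O(K^2\sqrt{\e_n})$. This proves \eqref{inter}.

For $\delta=1$, the functions $\eta^\delta$ and $q^\delta$ are bounded by $CK$. Therefore
\begin{equation}\label{inter1}
\Big|\iint\varphi\,(\eta\tilde q-q\tilde\eta)\Big|\le C_\varphi K^2 .
\end{equation}

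\step3{Local uniform integrability of $|r^n|^2$.}
By (A3)(ii), $i\rho\in\mathcal O$ for $\rho>0$. Write $z(i\rho,r)=a+ib$, and take $\eta=b-\rho$ and $\tilde\eta=a$. Then $\eta\tilde q-q\tilde\eta$ equals
\[
D_\rho(r)=\frac12(\rho-b)\big(|r|^2-a^2+b^2-\rho^2\big)-a^2b=\rho^3D_1(r/\rho).
\]
The bounds at the start of Step 2 give $|D_1(r)|\le C|r|^3$. We claim that
\begin{equation}\label{coerc}
\liminf_{|r|\to\infty}D_1(r)/|r|^2>0 .
\end{equation}
Take $\rho=1$ and a sequence realizing the lower limit, along which $r/|r|\to\hat r$ and $a/|r|\to\hat a$. In the identity $\prod_j|z-r_j|^{w_j}=1$, each $|z-r_j|$ is at least $b$, and one of them is at least $|r|/2$. So $b\to0$, and the lower limit equals $\frac12(1-\hat a^2)$.

Next, $\sum_jw_j\arg(z-r_j)=\pi/2$. The $j$-th argument tends to $\pi$ if $\hat r_j>\hat a$, and to $0$ if $\hat r_j<\hat a$. Hence each of the sets $\{j:\hat r_j>\hat a\}$ and $\{j:\hat r_j<\hat a\}$ has weight at most $\frac12$. By (A3)(ii), both weights are less than $\frac12$.

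Under the probability $(w_j)$, the variable $\hat r$ has mean $0$ and variance $1$. By Cantelli's inequality, each of the sets $\{\hat r_j<1\}$ and $\{\hat r_j>-1\}$ has weight at least $\frac12$. Thus $|\hat a|<1$, which proves \eqref{coerc}.

Choose $c,R>0$ such that $D_1(r)\ge c|r|^2$ for $|r|>R$. By Step 1, the constant $K$ in \eqref{inter1} is uniform for $\rho\ge1$. For $\varphi\ge0$ we obtain
\[
c\iint\varphi|r^n|^2\mathbf 1_{|r^n|>R\rho}\le\frac{C_\varphi}\rho+C\iint\varphi|r^n|^2\,\frac{|r^n|}\rho\,\mathbf 1_{|r^n|\le R\rho}.
\]
Sum over $\rho=2,4,\dots,2^k$, and use $\sum_j2^{-j}|r|\mathbf 1_{|r|\le 2^jR}\le2R$ and \eqref{energy}. This yields
\[
\sup_n\iint\varphi|r^n|^2\mathbf 1_{|r^n|>2^kR}\le C_\varphi/k ,
\]
as required.

\step4{The commutation relation.}
Pass to a subsequence generating a Young measure $(\nu_{s,x})$; see \cite{Ball}. By Step 3, for every continuous $f$ of at most quadratic growth, $f(r^n)$ converges weakly in $L^1_{loc}$ to $\ol f=\int f\,d\nu_{s,x}$. In the rest of the proof, a bar denotes this average.

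Let $\eta,\tilde\eta$ be tame, and suppose that
\begin{equation}\label{bdd}
\eta\text{ is bounded and }|q|\le C(1+|r|).
\end{equation}
We claim that, for a.e.\ $(s,x)$,
\begin{equation}\label{comm}
\ol{\eta\tilde q-q\tilde\eta}=\ol\eta\ \ol{\tilde q}-\ol q\ \ol{\tilde\eta}.
\end{equation}
This relation is unaffected by additive constants, so we normalize as in Step 2.

Fix $\delta$. By \eqref{balance}, the sequences $\eta(r^n)^\delta$ and $(\varphi\tilde\eta(r^n))^\delta$ are bounded in $L^\infty\cap W^{1,1}_{loc}$. They therefore converge locally in measure to their weak limits. By Egorov's theorem, we may pass to the limit in their products with $\tilde q(r^n)$ and $q(r^n)$. Note that $\iint\varphi q^\delta\tilde\eta=\iint q\,(\varphi\tilde\eta)^\delta$, and that $\eta\tilde q-q\tilde\eta$ has quadratic growth by \eqref{bdd}. So \eqref{inter} gives
\[
\Big|\iint\varphi\Big[\ol{\eta\tilde q-q\tilde\eta}-(\ol\eta)^\delta\,\ol{\tilde q}+(\ol q)^\delta\,\ol{\tilde\eta}\Big]\Big|\le C\sqrt\delta .
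\]
Here $\ol\eta\in L^\infty$, $\ol{\tilde q}\in L^1_{loc}$, and $\ol q,\ol{\tilde\eta}\in L^2_{loc}$. Letting $\delta\to0$ proves \eqref{comm}.

By \eqref{crude}, this applies to $\eta=\im z(\lambda,\cdot)$ and $\tilde\eta=\re z(\lambda',\cdot)$. We take $\lambda,\lambda'$ in a countable dense subset of $\mathcal O$. Step 6 will use countably many further pairs. Fix $(s,x)$ outside a null set, so that $\nu=\nu_{s,x}$ has a finite second moment and \eqref{comm} holds for all these pairs.

\step5{The lengths of the slits are $\nu$-a.s.\ constant.}
Fix $\alpha\in\mathcal A$. For $\xi>0$, with $z^\pm=z^\pm(\xi,\cdot)$, define the real functions
\[
\eta_\xi=\im z^+,\quad q_\xi=\tfrac12\im\big((z^+)^2\big),\quad
\chi_\xi=z^+-z^-,\quad\psi_\xi=\tfrac12\big((z^+)^2-(z^-)^2\big).
\]
Let $\lambda$ and $\lambda'$ approach the ray of angle $\alpha$. By \eqref{crude} and dominated convergence, \eqref{comm} holds for the pairs $(\eta_\xi,q_\xi)$ and $(\chi_{\xi'},\psi_{\xi'})$, for all $\xi,\xi'>0$.

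By Lemma \ref{geom}, $\eta_\xi>0$ on $\{R_\alpha<\xi\}$, and the first pair vanishes elsewhere. Likewise, $\chi_{\xi'}>0$ on $\{R_\alpha>\xi'\}$, and the second pair vanishes elsewhere. These sets are disjoint when $\xi\le\xi'$. Hence
\[
\ol{\eta_\xi}\ \ol{\psi_{\xi'}}=\ol{q_\xi}\ \ol{\chi_{\xi'}}\qquad\text{for }\xi\le\xi' .
\]
Suppose that $R_\alpha$ is not $\nu$-a.s.\ constant. Then $\ol{\eta_\xi}>0$ and $\ol{\chi_\xi}>0$ for all $\xi$ in some open interval $\mathcal J$. So there is one number $\sigma$ such that
\[
\ol{q_\xi}=\sigma\,\ol{\eta_\xi},\qquad\ol{\psi_\xi}=\sigma\,\ol{\chi_\xi},\qquad\xi\in\mathcal J .
\]
The second identity says that the two numbers in Lemma \ref{reflect} are equal, and the first says that they are real. Thus $\alpha=\pi/2$, contrary to (A3)(ii).

Consequently $\mathcal K_r$ is $\nu$-a.s.\ constant, and so is $\Lambda_r$. The poles and residues of $L_r'$ determine the measure $\sum_jw_j\delta_{r_j}$. Therefore $\nu$ has finite support, and this measure is the same at all points of the support.

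\step6{The measure $\nu$ is a Dirac mass.}
Different coalitions may have the same weight, so we must still exclude oscillations in the order of the $r_j$. Fix a nonempty proper subset $S$ of $I$, and let $\alpha=\pi w(S)$. For integers $k\ge0$ set
\[
\omega_k(\xi)=\frac d{d\xi}\big(\xi^ke^{-\xi-1/\xi}\big),\qquad
\eta^{(k)}=\int_0^\infty\chi_\xi\,\omega_k(\xi)\,d\xi,\qquad
q^{(k)}=\int_0^\infty\psi_\xi\,\omega_k(\xi)\,d\xi .
\]
In the sector between $\Gamma_-$ and $\Gamma_+$, the function $\omega_k$ decays faster than any power at $0$ and at $\infty$. By Cauchy's theorem,
\[
(\eta^{(k)},q^{(k)})(r)=\Big(\int_{\Gamma_-}-\int_{\Gamma_+}\Big)(z,Q)(\xi e^{i\alpha},r)\,\omega_k(\xi)\,d\xi .
\]
By Lemma \ref{deriv}(ii), $|\rho\,\partial_\rho\ln\im z(\rho\lambda,r)|\le C$. So along these rays $1/\im z$ grows at most like a power of $|\xi|+1/|\xi|$, locally uniformly in $r$. By Lemma \ref{deriv}(iii), we may differentiate twice in $r$ under the integral. It follows from \eqref{prod} that $\eta^{(k)}$ is a tame entropy with flux $q^{(k)}$. It satisfies \eqref{bdd}: integrate by parts in $\xi$, and use $|\partial_\lambda z|\le C$ and $|\partial_\lambda Q|\le C(|\lambda|+|r|)$.

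Let $r^0\in\partial C_S$, and let $r\in C_S$ tend to $r^0$. The gap of $S$ has length $O(|r-r^0|)$, so $R_\alpha(r)=O(|r-r^0|^{\min_jw_j})$. Since $\omega_k$ is flat at $0$, both $\eta^{(k)}(r)$ and $q^{(k)}(r)$ are $O(|r-r^0|^3)$. This holds in particular on the open cone $r^0+C_S\subset C_S$. So both functions vanish at $r^0$, with their first and second derivatives. Hence $\mathbf 1_{C_S}\eta^{(k)}$ is again a tame entropy satisfying \eqref{bdd}, with flux $\mathbf 1_{C_S}q^{(k)}$.

Apply \eqref{comm} to this entropy and to $\tilde\eta=\sum_{j\in S}w_jr_j$. By Step 5, the functions $\chi_\xi$, $\psi_\xi$, $\eta^{(k)}$ and $q^{(k)}$ are constant on the support of $\nu$. We get
\begin{equation}\label{cov}
\eta^{(k)}\operatorname{Cov}_\nu(\mathbf 1_{C_S},\tilde q)=q^{(k)}\operatorname{Cov}_\nu(\mathbf 1_{C_S},\tilde\eta).
\end{equation}
Suppose that $0<\nu(C_S)<1$. Then $R_\alpha>0$ on the support. Let $\tau$ be a point of the corresponding gap, which is common to all points of the support. On the support,
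\[
\tilde\eta(r)-\tau w(S)\le\sum_{j\in I}w_j(r_j-\tau)^+ .
\]
The right side is constant. Equality holds exactly when $S=\{j:r_j>\tau\}$, that is, when $r\in C_S$. So the covariance on the right of \eqref{cov} is positive, and $q^{(k)}=\sigma\eta^{(k)}$ with $\sigma$ independent of $k$.

The function $\phi(\xi)=\psi_\xi-\sigma\chi_\xi$ is continuous, has bounded variation, and vanishes for $\xi\ge R_\alpha$. Integration by parts shows that all moments of the compactly supported measure $e^{-\xi-1/\xi}d\phi(\xi)$ vanish. Hence $\phi=0$. Since $z^\pm$ are real for $\xi<R_\alpha$, Lemma \ref{reflect} applies with $\mathcal J=(0,R_\alpha)$. This again contradicts (A3)(ii).

So $\nu(C_S)\in\{0,1\}$ for every $S$. All points of the support therefore have their coordinates in the same order, and they have the same measure $\sum_jw_j\delta_{r_j}$. Hence they coincide.

\step7{Passage to the limit.}
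As $\nu_{s,x}$ is a Dirac mass almost everywhere, $r^n$ converges locally in measure. By Step 3 and Vitali's theorem, it converges in $L^2([0,T]\times[-k,k])$ for every $k$. So does $V_x^n$, which is a fixed linear function of $r^n$.

By \eqref{energy}, the functions $V^n$ are uniformly $\frac12$-H\"older in $x$, and $|V^n-(V^n)^\delta|\le C\sqrt\delta$. By \eqref{HJ}, for fixed $\delta$ the derivatives $\partial_t(V^n)^\delta$ are locally bounded, uniformly in $n$. Thus $(V^n)$ is locally equicontinuous. Since $V^n(T,\cdot)\to g$, a further subsequence converges locally uniformly to some $V$. Finally, $H^*(V_x^n)\to H^*(V_x)$ in $L^1_{loc}$ and $\e_nV^n_{xx}\to0$ in distributions. Passing to the limit in \eqref{HJ} completes the proof.
\end{proof}

We record two consequences. The first concerns the hyperbolic system itself.

\begin{corollary}
Under (A3), for every initial datum in $L^2(\D;\Sigma)$, the system $r_s+F(r)_x=0$ has a weak solution in $L^\infty(0,\infty;L^2(\D))$. It satisfies $\eta(r)_s+q(r)_x\le0$ for every convex entropy with bounded gradient, and in particular for the strictly convex entropies $E_\lambda$.
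\end{corollary}

\begin{proof}
Approximate the datum in $L^2$ by smooth data. Apply Theorem \ref{main} with $h=0$, and use a diagonal argument in $T$. For convex $\eta$ we have $\gamma\le0$ in \eqref{balance}, and the other terms pass to the limit.
\end{proof}

The second says that the players forget the shape of a distant terminal cost, uniformly in the noise. Its proof is the scaling argument of Chen and Frid \cite{CF}.

\begin{corollary}
Assume (A1) and (A3), with $\D=\T$ and $h=0$. Then
\[
\lim_{T\to\infty}\ \sup_{0<\e\le1}\Big\|u^i_*(0,\cdot)+\frac1{c_i}\int_0^1g_i'\Big\|=0,\qquad i=1,\dots,N .
\]
\end{corollary}

\begin{proof}
The spatial mean $r^*$ of $r^\e(s)$ is conserved. By \eqref{cancel}, $\|r^\e(s)-r^*\|$ is nonincreasing. If the claim fails, there are $\e_n\le1$, integers $k_n\to\infty$ and $c>0$ such that $\|r^{\e_n}(s)-r^*\|\ge c$ for $s\le k_n$.

The functions $r^{\e_n}(k_ns,k_nx)$, $s\le1$, come from games with noise $\e_n/k_n$ and terminal costs $g(k_nx)/k_n$. These data satisfy (A2). The functions converge weakly to $r^*$, so a subsequence converges strongly by Theorem \ref{main}. This is a contradiction.
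\end{proof}

\section{Sharpness of the conditions}

\begin{theorem}\label{sharp}
Let $\D=\T$, $h=0$ and $T>0$. In each case below there is a sequence $(\e_n,g^n)$ which satisfies (A2), for which \eqref{HJ} has regular solutions $V^n$, and which has the stated property.
\begin{itemize}
\item[(i)] If $w(S)=\frac12$ for some $S\subset\{1,\dots,N\}$: no subsequence of the Nash feedbacks converges in $L^1_{loc}$.
\item[(ii)] If $W>1$: no subsequence of the Nash feedbacks converges in $L^1_{loc}$, and $V^n$ converges uniformly to an affine function which does not solve \eqref{HJ} with $\e=0$.
\item[(iii)] If $W>1$: for some linear $g$ we have $g^n-g\to0$ in every $C^k$, but $\|u_*^n(0,\cdot)-u_*\|$ is a positive constant. Here $u_*$ is the constant feedback of the affine solution of \eqref{HJ} with $\e=0$ and datum $g$.
\end{itemize}
In particular, when $W\neq1$, the conclusion of Theorem \ref{main} holds for all sequences satisfying (A2) on $\T$ if and only if (A3) holds. By (iii), the estimate of Theorem \ref{smooth} also fails when $W>1$.
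\end{theorem}

\begin{proof}
It suffices to construct smooth periodic solutions of \eqref{peq}. By Proposition \ref{verif}, they give the unique equilibria.

\smallskip
(i) Take $\e_n=n^{-2}$. Let $p_i=e^{-2\pi^2s}\sin(2\pi nx)$ for $i\in S$, and $p_i=0$ otherwise. The flux in \eqref{peq} vanishes, so this is a solution. It tends to $0$ weakly, but no subsequence does so strongly.

\smallskip
(ii) We look for solutions with $p_2=\dots=p_N$. Put $a=w_1$ and $b=W-w_1$. Then \eqref{peq} is a $2\times2$ system with flux
\[
\Phi_i(p)=\tfrac12(p_i-m(p))^2-\tfrac12m(p)^2,\qquad m(p)=ap_1+bp_2 .
\]
The discriminant of the characteristic polynomial of $D\Phi(p)$ is
\[
\big((1-a)p_1-(1-b)p_2\big)^2+4ab\,p_1p_2 .
\]
This quadratic form has determinant $4ab(1-W)<0$. So it is negative at some $p^*$, and necessarily $p_1^*p_2^*<0$. Let $\mu$ be the eigenvalue of $D\Phi(p^*)$ with $\im\mu>0$, and let $v$ be an eigenvector.

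Consider the planar equation
\[
P'=\Phi(P)-\Phi(p^*)-\sigma(P-p^*).
\]
Its eigenvalues at $p^*$ are $\mu-\sigma$ and its conjugate. They cross the imaginary axis away from $0$, with nonzero speed, at $\sigma=\re\mu$. By the Hopf bifurcation theorem \cite{CR}, for each small $\delta>0$ there are a parameter $\sigma$ and a solution, of some period $L$, of the form
\[
P(y)=p^*+\delta\re\big(v\,e^{2\pi iy/L}\big)+o(\delta).
\]
For $\e_n=2/(nL)$, the function $p^n=P(2(x-\sigma s)/\e_n)$ solves \eqref{peq} and has period $1/n$ in $x$. As $P$ is not constant, no subsequence converges strongly.

Let a bar now denote the mean over a period. With $g^n(0)=0$, integration gives, uniformly in $(s,x)$,
\[
-c_iw_iV^{n,i}(T-s,x)=\ol{P_i}\,x-\ol{\Phi_i(P)}\,s+O(\e_n),\qquad i=1,2 .
\]
The limit solves the first-order system only if $\ol{\Phi(P)}=\Phi(\ol P)$. Since $\Phi$ is quadratic,
\[
\ol{\Phi_i(P)}-\Phi_i(\ol P)=\frac{\delta^2}4\big(|v_i-m(v)|^2-|m(v)|^2\big)+o(\delta^2).
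\]
With $\mu'=\mu+m(p^*)$, the eigenvalue equation reads $(p_i^*-\mu')v_i=p_i^*m(v)$. Hence $m(v)\neq0$ and $v_i-m(v)=m(v)\mu'/(p_i^*-\mu')$. The leading term above vanishes only if $|\mu'|=|p_i^*-\mu'|$, that is, only if $p_i^*=2\re\mu'$. This cannot hold for both $i=1$ and $i=2$. Fixing $\delta$ small proves (ii).

\smallskip
(iii) Keep $p^*$ and $\mu$, and now choose $L$ with $2\pi/L=\frac23\im\mu$. Consider the equation $P_\tau+\Phi(P)_y=P_{yy}$ on $L$-periodic $H^1$ functions with mean $p^*$. The eigenvalues of its linearization at $p^*$ have real parts
\[
\pm k\im\mu-k^2,\qquad k\in\tfrac{2\pi}L\mathbb Z\setminus\{0\}.
\]
Some of these are positive and none is zero. The unstable manifold theorem \cite[Theorem 5.2.1]{Henry} gives a solution on $\tau\le0$, with $P(0,\cdot)\not\equiv p^*$, which tends to $p^*$ exponentially in $H^1$ as $\tau\to-\infty$. By parabolic smoothing it does so in every $H^k$.

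Take $\e_n=2/(nL)$ and $p^n(s,x)=P(2(s-T)/\e_n,2x/\e_n)$. Then $p^n(0,\cdot)-p^*=O(e^{-c/\e_n})$ in every $C^k$. On the other hand, $\|p^n(T,\cdot)-p^*\|$ is positive and independent of $n$.
\end{proof}

\end{document}
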